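# Dirichlet Boundary Control of the Three-Dimensional Navier–Stokes System with $L^2$ Cost Can Fail to Have a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet boundary control of the instationary Navier–Stokes system is investigated on smooth bounded convex domains of revolution in $\mathbb R^3$ whose boundary contains a flat disc. We prove that boundary velocities tending to zero in $L^2(\Sigma)$ can drive the fluid from rest, through smooth solutions, to a nonzero limit flow. Consequently, for suitable targets and every weight of the $L^2$ control cost, terminal tracking and tracking outside an arbitrarily small ball admit no optimal control. Moreover, $L^2$-coercivity of the reduced Hessian at a stationary point does not imply local optimality in $L^2(\Sigma)$. The controls are unconstrained and act on the whole boundary.

## 1 Introduction and Preliminaries

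This paper concerns the problem

$$(\mathcal P)\qquad \text{minimize } J(y,u)=J_1(y)+\frac\alpha2|u|^2_{L^2(\Sigma)}$$

subject to

$$(NS)\qquad\begin{cases}y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0&\text{in }Q=(0,T)\times\Omega,\\ y=u&\text{on }\Sigma=(0,T)\times\partial\Omega,\\ y(0)=0&\text{in }\Omega.\end{cases}$$

Here $\alpha>0$ and $J_1$ is of tracking type. After rescaling we may take $\nu=1$.

The $L^2(\Sigma)$ cost is common in computations [B, BMT], whereas existence theory requires stronger norms. Hinze and Kunisch [HK] develop second order methods for planar flow with controls in a trace space, and they implement the resulting fractional norms. They also express doubt that the convenient $L^2$ formulation has any function space foundation. This raises the question whether stronger norms are required by the problem or only by the available proofs.

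We show that in three dimensions the $L^2$ cost is in fact insufficient. A flow of fixed size can be generated at arbitrarily small cost (Theorem 2.1), so $(\mathcal P)$ can fail to have a solution however large $\alpha$ is (Theorem 2.2). The approximating states are smooth and axisymmetric without swirl. The failure is therefore unrelated to the regularity problem. The planar case remains open.

We comment on related work. For the Stokes system the control-to-state map is bounded from $L^2(\Sigma)$ to $L^2(Q)$, see [R], and the corresponding quadratic tracking problem is uniquely solvable. For $(NS)$ in three dimensions, optimal control in trace spaces is treated in [FGH]. Very weak solutions are constructed in [FGS] for data in $L^s(0,T;W^{-1/q,q}(\partial\Omega))$ with $2/s+3/q=1$. For pressure controls, existence is obtained in [VW] by strengthening the tracking norm. I know of no earlier proof that the control-to-state map is discontinuous at $u=0$ in $L^2(\Sigma)$, or that the infimum in $(\mathcal P)$ need not be attained.

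Although $L^2(\Sigma)$ is supercritical, scaling does not decide the matter. If a flow is shrunk by a factor $\lambda$, its control cost and its momentum are both multiplied by $\lambda^2$. One needs flows whose cost is negligible compared with the momentum that they carry into $\Omega$. We use thin vortex rings. A ring is pushed across the wall by a brief potential flow, and then leaves at a speed which is logarithmically large in its thinness. This logarithm is the gain. A rapid succession of such rings acts as a body force.

Several ideas are borrowed. Concentration of rings by means of energy and impulse goes back to [BCM]; see [GJZ] for a global inviscid result. Viscous rings in free space are described precisely in [GS], but on a time interval too short for our purpose. We need a coarser estimate which tolerates a wall and an ambient flow, and we derive it by symmetrization in the manner of [T]. The Nash estimates follow [FS], the monotone moments are in the spirit of [ISG], and the weak $L^3$ estimate is that of [Y]. Fast small vortices also transport momentum in the convex integration schemes of [BCK, NW].

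Section 2 contains the main results. Section 3 treats one ring and Section 4 a succession of rings. Section 5 concerns second order conditions. We first collect some technical facts.

We use cylindrical coordinates $(r,\theta,z)$ and write $\Gamma=\{z=0\}$, $B_\delta=\{|x|<\delta\}$, and $|\cdot|_q$ for the $L^q$ norm. We fix a smooth nonincreasing function $\vartheta$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The following is assumed throughout.

**(H)** $\Omega\subset\{z>0\}$ is bounded, convex, of class $C^\infty$ and invariant under rotations about the $z$-axis, and $\partial\Omega$ contains a disc of $\Gamma$ centered at $0$.

A field is called *symmetric* if it is solenoidal and has the form $y_r(r,z)e_r+y_z(r,z)e_z$. Its curl is $r\xi e_\theta$, and the Navier–Stokes equations become

$$\xi_t+y\cdot\nabla\xi=\mathcal L\xi,\qquad \mathcal L=\partial_r^2+\tfrac3r\partial_r+\partial_z^2. \tag{1}$$

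The operator $\mathcal L$ is the Laplacian of $\mathbb R^5$ acting on axisymmetric functions.

Let $K\xi$ be the Biot–Savart velocity of $r\xi e_\theta$. For $\xi$ given on $\{z>0\}$, let $K_+\xi$ be the velocity of its odd extension. Put $dA=r\,dr\,dz$, and let $\rho$ be the distance between $(r,z)$ and $(r',z')$. Then $K\xi=r^{-1}(-\psi_ze_r+\psi_re_z)$, where

$$\psi=\int G\,\xi'\,dA',\qquad G=\frac{\sqrt{rr'}}{2\pi}F\Big(\frac{\rho^2}{rr'}\Big),\qquad \xi'=\xi(r',z').$$

The function $F$ is positive and decreasing, and $F(s)=c_0-\frac12\log s+O(s\log s)$ as $s\to0$. Further,

$$F\le C+\log(1+s^{-1/2}),\qquad F\le Cs^{-1/2},\qquad |sF'|\le C\min(1,F), \tag{2}$$

see [FS, §2] and [GS, §2.1]. Homogeneity, differentiation and the inequality $r'\le\sqrt{rr'}+\rho$ give

$$rG_r+r'G_{r'}=G-(z-z')G_z,\quad 0\le-(z-z')G_z\le CG,\quad \rho\,|r'G_{r'}|\le Crr'. \tag{3}$$

A circular filament of radius $r'$ and unit circulation induces a velocity of modulus at most

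$$C\rho^{-1}(1+\rho/r')^{-2}. \tag{4}$$

For $\xi\ge0$ we define the circulation, impulse, energy and enstrophy by

$$M=\int\xi\,dA,\quad I=\int r^2\xi\,dA,\quad E=\frac12\int\psi\xi\,dA=\frac12\int|K\xi|^2dA,\quad Z=\int r^2\xi^2dA.$$

**Lemma 1.1.** Let $\xi\ge0$, and let $\mathbb P$ be the Leray projection on $\mathbb R^3$.

(i) $K\xi=\mathbb P(me_z)$, where $m=\int_r^\infty r'\xi(r',z)\,dr'$ and $|m|_1=\pi I$. In particular $|K\xi|\le C\,m*|x|^{-3}$ outside the support of $m$.

(ii) $|K\xi|_\infty\le CM^{1/4}I^{1/4}|\xi|_\infty^{1/2}$.

(iii) $|K\xi|_q\le CI^{1-\beta}|\xi|_\infty^{\beta}$ for $\frac65\le q\le6$, where $\beta=\frac35(1-\frac1q)$.

(iv) For $\zeta$ of either sign, $w=K\zeta$ satisfies $|w|+|w_r|/r\le C(|\zeta|_\infty+|r\zeta|_{5/2})$.

*Proof.* Assertion (i) follows from $\operatorname{curl}(me_z)=r\xi e_\theta$, and (ii) is [FS, (1.22)].

For $q=6$, (iii) is Sobolev's inequality. For $q=\frac65$, the part of $\xi$ in $\{r\le l\}$ contributes at most $CI^{5/6}(l^2|\xi|_\infty)^{1/6}$ by (i). The rest contributes at most $CIl^{-1/2}$ by (4). Take $l^5=I/|\xi|_\infty$ and interpolate in $q$.

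For (iv) we use $|w|\le C|r\zeta|*|x|^{-2}$ and $|w_r|/r\le C|\zeta|*|x|^{-2}$; for the latter see [AHK]. The region $r'\le1$ contributes at most $C|\zeta|_\infty$. The region $r'>1$, $\rho>1$ contributes at most $C|r\zeta|_{5/2}$. In the remaining region use $|\zeta|_\infty$ for $w_r/r$, and (4) with Hölder's inequality for $w$. $\square$

We shall solve (1) with a bounded symmetric drift, first in $\mathbb R^3$ and, after a time $t_1$, in $\{z>0\}$ with $\xi=0$ on $\Gamma$. At time $t_1$ the part of $\xi$ below $\Gamma$ is discarded, and afterwards $\xi$ is extended by zero. We call such a solution *truncated*. Our solutions are bounded and decay exponentially. For $\xi\geq0$ and convex $\Psi\ge0$ with $\Psi(0)=\Psi'(0)=0$, integration by parts gives

$$\frac d{dt}\int\Psi(\xi)\,dA\le-\int\Psi''(\xi)|\nabla\xi|^2dA. \tag{5}$$

Also $M$ and $|\xi|_\infty$ are nonincreasing.

**Lemma 1.2.** If a truncated solution $\xi\ge0$ satisfies $M(t_0)\le1$ and $I\le20$, then

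$$|\xi(t)|_\infty\le C\min\big((t-t_0)^{-3/2},(t-t_0)^{-5/2}\big)$$

with $C$ independent of the drift.

*Proof.* By (5), Nash's iteration gives the $L^1$–$L^\infty$ and $L^2$–$L^\infty$ rates $t^{-3/2}$ and $t^{-3/4}$, as in [FS]. In any cube of side $l$ we have $r\ge l/4$ on at least half of the volume. Poincaré's inequality on a grid of such cubes yields

$$|\xi|_2^2\le Cl^2|\nabla\xi|_2^2+Cl^{-7}I^2.$$

Optimizing in $l$ and using (5), we find $|\xi|_2\le C(t-t_0)^{-7/4}$. The second rate follows. $\square$

Let $P$ and $A$ be the Helmholtz projection and the Stokes operator of $\Omega$. For $1<p\le q<\infty$ and $t\le T$ we have [GM]

$$|e^{-tA}P\phi|_q\le Ct^{-\frac32(\frac1p-\frac1q)}|\phi|_p,\qquad |e^{-tA}P\operatorname{div}\mathcal R|_q\le Ct^{-\frac12-\frac32(\frac1p-\frac1q)}|\mathcal R|_p. \tag{6}$$

The first estimate also holds for $q=\infty$. If $p<q$, interpolation allows the weak norm $|\mathcal R|_{p,\infty}$ in the second.

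**Lemma 1.3.** Let $v_0=Pv_0$ be symmetric, let $\tau\le T$, and let $\kappa=\tau^{1/4}|v_0|_6$ be sufficiently small. Then the no-slip Navier–Stokes solution $v$ with initial value $v_0$ exists on $[0,2\tau]$. On $[\tau,2\tau]$ it has a compactly supported symmetric extension to $\mathbb R^3$ with

$$|\nabla^j\partial_t^iv|_6\le C_{ij}\,\kappa\,\tau^{-1/4-i-j/2}.$$

*Proof.* The usual contraction argument based on (6) works in a complex sector of times. Cauchy's estimates then give the bounds in $\Omega$ for $j\le1$. Stationary Stokes regularity, applied to the time-differentiated equation, gives them for all $j$.

To extend $v$, take the vector potential furnished by the regularized Poincaré operator, which maps $W^{j,6}(\Omega)$ to $W^{j+1,6}(\Omega)$ for every $j$ [CM]. Apply Stein's extension and a cutoff, and take the curl. Finally average over the rotations and reflections which fix the axis pointwise. $\square$

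**Lemma 1.4.** Let $y\in L^\infty(0,T;L^6(\Omega))\cap L^2(0,T;H^1(\Omega))$ be a distributional Navier–Stokes solution in $Q$ which vanishes near $t=0$. Then $y$ is the limit in $L^2(Q)$ of solutions in $C^\infty(\overline Q)$ which vanish near $t=0$ and whose traces converge to that of $y$ in $L^2(\Sigma)$.

*Proof.* Apply the Navier–Stokes scaling about a point of $\Omega$ on the axis, with a factor close to one, so that $y$ is defined near $\overline Q$. Then mollify. The resulting fields $\tilde y$ converge in $L^2(H^1)$ and are bounded in $L^\infty(L^6)$. They solve the equations with a smooth force $\operatorname{div}\mathcal R$, where $\mathcal R\to0$ in $L^8(L^3)$.

The no-slip correction $e$ which removes this force satisfies, by (6),

$$|e(t)|_6\le C\int_0^t(t-s)^{-3/4}\big(|e|_6+|e|_6^2+|\mathcal R|_3\big)\,ds.$$

Hence it exists on $[0,T]$ for small $\mathcal R$ and tends to zero in $L^\infty(L^6)$. It is smooth, since it is a strong solution with smooth data vanishing near $t=0$. All these operations preserve symmetry. $\square$

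## 2 The Optimal Control Problem

For $\delta>0$ put $Q_\delta=(0,T)\times(\Omega\setminus B_\delta)$. For a solenoidal test field $\phi$ put

$$\ell_\phi(y)=-\int_Qy\cdot(\phi_t+\Delta\phi),\qquad q_\phi(y)=\int_Qy\otimes y:\nabla\phi.$$

Distributional solutions satisfy $\ell_\phi(y)=q_\phi(y)$ for every solenoidal $\phi\in C_c^\infty(Q)$.

**Theorem 2.1.** Assume (H) and let $T,\delta>0$. There exist $y^*\in L^2(Q)$ and symmetric solutions $y_n\in C^\infty(\overline Q)$ of $(NS)$, vanishing near $t=0$ and with controls $u_n$, such that

(i) $u_n\to0$ in $L^2(\Sigma)$;

(ii) $y_n\to y^*$ in $L^1(0,T;L^2(\Omega))$ and in $L^2(Q_\delta)$;

(iii) $y^*$ does not vanish identically on $Q_\delta$;

(iv) $\ell_\phi(y^*)>|q_\phi(y^*)|$ for some solenoidal $\phi\in C_c^\infty(Q)$.

The proof is given in Section 4. To draw the consequences, let $\mathcal A$ be any class of pairs $(y,u)$ on which $J$ is defined and which contains the smooth solutions of $(NS)$. We require only that

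$$(y,0)\in\mathcal A\ \text{ implies }\ y=0. \tag{7}$$

This holds for strong solutions and for the very weak solutions of [FGS]. It also holds for any class of weak solutions which obey the energy inequality when $u=0$.

**Theorem 2.2.** Assume (H) and let $T,\delta>0$. There are targets $y_d\in L^2(Q)$ and $y_T\in L^2(\Omega)$ with the following property. For every $\alpha>0$ and each of the functionals

$$J_1(y)=\tfrac12|y-y_d|^2_{L^2(Q_\delta)},\qquad J_1(y)=\tfrac12|y(T)-y_T|^2_{L^2(\Omega)},\qquad J_1(y)=|y-y_d|_{L^1(0,T;L^2(\Omega))},$$

the infimum of $J$ over $\mathcal A$ is zero and is not attained. For the third functional, (7) may be replaced by the requirement that the states be distributional solutions in $L^2(Q)$.

*Proof.* Take $y_d=y^*$. In the first and third cases $J(y_n,u_n)\to0$. For the second, choose $t'\in(0,T)$ such that $y_n(t')\to y^*(t')\ne0$ in $L^2(\Omega)$ along a subsequence. Put $y_T=y^*(t')$ and delay the controls by $T-t'$.

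A pair with $J=0$ has $u=0$, and hence $y=0$. This is impossible because $J_1(0)>0$. The last assertion follows from (iv). $\square$

**Remark 2.3.** By (iv), the states $y_n$ do not converge in $L^2(Q)$. Thus the theorem does not cover quadratic tracking on all of $Q$, or a vorticity cost as in [B]. Nor does it cover pointwise bounds on the controls or controls confined to a part of $\partial\Omega$.

## 3 A Single Vortex Ring

Given an ambient symmetric field $v$ on $[0,1]\times\mathbb R^3$, we consider the truncated solution of

$$\xi_t+(U+v)\cdot\nabla\xi=\mathcal L\xi,\qquad \xi(0)=\xi_0,\qquad U=\begin{cases}K\xi+b,&t<t_1,\\K_+\xi,&t>t_1.\end{cases} \tag{8}$$

**Proposition 3.1.** There are absolute constants $0<c_*<C_*$ and $C$ with the following property. Let $\kappa,\eta\in(0,1)$, and let $D$ be sufficiently large depending on $\kappa$ and $\eta$. Then there exist $0\le\xi_0\in C_c^\infty(\{z<0\})$, a time $t_1\in(0,1)$, and a bounded symmetric field $b$, smooth in space and curl free in $\{z>0\}$, such that whenever $|v|\le1$ and $|v_r|\le r$:

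(a) $I(t)\le C\kappa$, and $|U(t)|_q\le C\kappa\,t^{-\frac32(1-\frac1q)}$ for $\frac65\le q\le6$;

(b) $\int_0^1|U|^2_{L^2(\Gamma)}dt\le\eta$;

(c) $\xi\le e^{-|x|/4}$ and $|U|\le D^{-2}$ for $|x|\ge C_*D$;

(d) $\int_0^1|U|_{L^q(O)}dt\le\eta$ for $q=\frac65$ and $q=\frac52$, where $O=\{0<z<\sqrt D\}\cup\{z>0,\ |x|>C_*D\}$;

(e) $\int_{z\ge c_*D}r^2\xi(1)\,dA\ge c_*\kappa$.

For the proof we use units in which the ring has radius one, and we start the clock at a small time $t_0$. Put $L=\log(1/t)$ and $L_0=\log(1/t_0)$. Let $g_t$ be the planar heat kernel and set

$$E_g(t)=\frac1{4\pi}\iint_{\mathbb R^2\times\mathbb R^2}(c_0-\log\rho)\,g_tg_t'=\frac L{8\pi}+\text{const}.$$

In the $(r,z)$ plane let $x_0=(1,-d)$, with $d$ to be chosen, and take

$$\xi_0(x)=g_{t_0}(x-x_0)\,\vartheta\big(|x-x_0|/(\sqrt{t_0}L_0)\big). \tag{9}$$

Symmetry about $r=1$ and the expansion of $F$ give

$$M[\xi_0]\le1,\qquad I[\xi_0]\le1+Ct_0,\qquad E[\xi_0]=E_g(t_0)+O(\sqrt{t_0}L_0^2). \tag{10}$$

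**Lemma 3.2.** For every $\gamma\in[\frac14,\frac12)$ there is $t_\gamma>0$ such that the following holds. Let $\xi$ be a truncated solution of (1), with any bounded symmetric drift and with $\xi(t_0)=\xi_0$. Suppose that on an interval $[t_0,t']\subset(0,t_\gamma]$

$$I(t)\le1+t_0^\gamma/L_0,\qquad E(t)+\int_{t_0}^tZ\ge E_g(t_0)-t_0^\gamma. \tag{11}$$

Put $\epsilon=t^\gamma$. Then on this interval $I(t)\ge1-\epsilon$, and there is a disc $\mathcal D(t)$ of radius $\epsilon$ and center $(1,a(t))$ such that

$$\int_{\mathcal D(t)^c}(1+r^2)\,\xi\,dA\le\epsilon. \tag{12}$$

*Proof.* In this proof constants may depend on $\gamma$. Let $\mu(t)=\int_{|r-1|>\epsilon}(1+r^2)\xi\,dA$. This function vanishes at $t_0$ and is continuous, apart from a downward jump at the truncation. It therefore suffices to assume $\mu\le\epsilon$ up to time $t$ and to prove the assertions at time $t$, with $\epsilon/2$ on the right of (12).

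*Step 1: comparison with the heat kernel.* We claim that for all $\lambda>0$

$$\int(\xi-\lambda)_+dA\le H(t,\lambda)+C\epsilon,\qquad H(t,\lambda):=\int_{\mathbb R^2}(g_t-\lambda)_+. \tag{13}$$

Put $\beta=4\pi t\lambda$ and $S=4\pi t\log(1/\beta)$. Then $H=0$ for $\beta\ge1$, while for $\beta<1$

$$H=1-\beta+\beta\log\beta,\quad H_\lambda=-S,\quad H_{\lambda\lambda}=4\pi t/\lambda,\quad H_t=-\lambda S/t.$$

Let $\Psi$ vanish on $(-\infty,0]$ and satisfy $\Psi''(s)=6(s(1-s))_+$. The functions $H^j=j^{-1}\int\Psi(j(\xi-\lambda))\,dA$, $j\geq1$, increase to the left side of (13), and $H^j\le H$ at $t_0$.

Let $C_1\ge2$, and suppose that $H^j=H+C_1\epsilon$ occurs for a first time $t$, at some $\lambda$. There $H_\lambda=H^j_\lambda<0$, so $\beta<1$. Since $H^j\le1$, we also have $C_1\epsilon\le1-H\le2\sqrt\beta$. Thus $\beta\ge t$, and therefore $S\le\epsilon^2$. Note also that $S\le1/\lambda$.

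The function $f=\Psi'(j(\xi-\lambda))$ satisfies

$$0\le f\le\xi/\lambda,\qquad \int f\,dA=S,\qquad \int f(1-f)\,dA\le H^j_{\lambda\lambda}\le4\pi t/\lambda.$$

Hence $\int_{|r-1|\le\epsilon}f^2dA\ge S-2\epsilon/\lambda$. Apply the planar inequality $\int|\nabla\tilde f|\ge(4\pi\int\tilde f^2)^{1/2}$ to $\tilde f=\vartheta(|r-1|/\epsilon)f$. The derivative of the cutoff contributes at most $C\mu/(\epsilon\lambda)\le C/\lambda$. Using both bounds on $S$, we obtain

$$\Big(\int|\nabla f|\,dA\Big)^2\ge4\pi S-C\epsilon/\lambda.$$

By (5) and the Cauchy–Schwarz inequality,

$$-H^j_t\ge\Big(\int|\nabla f|\,dA\Big)^2\Big/H^j_{\lambda\lambda}\ge-H_t-C\epsilon/t.$$

At a first contact, however, $H^j_t\ge H_t+C_1\gamma\epsilon/t$, both inequalities being read as limits of backward difference quotients. This is a contradiction for large $C_1$, and (13) follows.

*Step 2: a lower bound for the energy.* Let $\lambda_0=1/(4\pi t)$ and $h=(\xi-\lambda_0)_+$. By (13), $\int h\,dA\le C\epsilon$. Put

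$$N(\xi)=\big(\xi\log(\xi/\lambda_0)-\xi+\lambda_0\big)1_{\xi>\lambda_0},\qquad \mathcal F=\int_{\xi>\lambda_0}\frac{|\nabla\xi|^2}{\xi}\,dA.$$

Inequality (5) gives $\frac d{dt}\int N\,dA+\mathcal F\le t^{-1}\int h\,dA$. Since $N=0$ at $t_0$,

$$\int N\,dA+\int_{t_0}^t\mathcal F\le C\epsilon. \tag{14}$$

We have $r^{3/2}h\le\int r^{3/2}|h_r|\,dr$ and $r^{3/2}h\le\int r^{3/2}|h_z|\,dz$. Multiplying and integrating, we find

$$\int r^2h^2dA\le\Big(\int r^{1/2}|\nabla h|\,dA\Big)^2\le\mathcal F\int r\xi\,dA\le2\mathcal F.$$

Next, $\xi^2-h^2=2\int_0^{\lambda_0}(\xi-\lambda)_+d\lambda\le2\lambda_0\xi$. We use (13) in the strip $|r-1|\le\epsilon$ and $\mu\le\epsilon$ outside it. Since $\int g_t^2=1/(8\pi t)$, the result is

$$Z\le\frac{1+C\epsilon}{8\pi t}+2\mathcal F.$$

With (11) and (14) this gives

$$E(t)\ge E_g(t)-C\epsilon. \tag{15}$$

*Step 3: an upper bound for the energy.* Put

$$l=\sqrt t\,L,\quad k=\log_+(l/\rho),\quad c_\gamma=\tfrac12(\tfrac12-\gamma),\quad \iota(r)=(1+r)1_{|r-1|>\epsilon}.$$

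For all pairs of points,

$$F\Big(\frac{\rho^2}{rr'}\Big)\le c_0-\log l+k-c_\gamma L\,1_{\rho>\epsilon/4}+C\big(\epsilon+\iota(r)+\iota(r')\big).$$

This follows from the expansion of $F$ if $\rho\le\epsilon/4$ and both points lie in the strip, and from (2) otherwise. Hölder's inequality gives $(\int\sqrt r\,\xi\,dA)^2\le M^{3/2}I^{1/2}\le1+\epsilon/L$. Consequently

$$4\pi E\le c_0-\log l+\mathcal B(\xi,\xi)-c_\gamma L(1-\Pi)+C\epsilon, \tag{16}$$

where

$$\mathcal B(f_1,f_2)=\iint\sqrt{rr'}\,k\,f_1f_2'\,dA\,dA',\qquad \Pi=\iint_{\rho\le\epsilon/4}\sqrt{rr'}\,\xi\xi'\,dA\,dA'.$$

Note that $k\le\log L+\log_+(\sqrt t/\rho)$. For $\rho<\sqrt t$, Young's inequality gives $\xi\log(\sqrt t/\rho)\le N(\xi)+\lambda_0\sqrt t/\rho$. Hence, by (14),

$$\int k\sqrt{r'}\,\xi'\,dA'\le C(1+r)^{3/2}\log L.$$

Let $\xi_1=\min(\xi,\lambda_0)1_{|r-1|\le\epsilon}$. Since $\int(1+r^2)(\xi-\xi_1)\,dA\le C\epsilon$, it follows that

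$$\mathcal B(\xi,\xi)\le\mathcal B(\xi_1,\xi_1)+C\epsilon\log L.$$

By (13), the planar decreasing rearrangement $\xi_1^*$ satisfies $\int_{|x|<s}\xi_1^*\le\int_{|x|<s}g_t+C\epsilon$ for every $s$. Thus $\int f\xi_1^*\le\int fg_t+C\epsilon|f|_\infty$ for every radially decreasing $f\ge0$. Both $k*\xi_1^*$ and $k*g_t$ are of this kind, and both are bounded by $C\log L$. The Riesz rearrangement inequality therefore yields

$$\mathcal B(\xi_1,\xi_1)\le(1+\epsilon)^3\int(k*\xi_1^*)\xi_1^*\le\int(k*g_t)g_t+C\epsilon\log L.$$

In the last integral $k$ may be replaced by $\log(l/\rho)$, with an error $O(e^{-L^2/9})$. So (16) becomes

$$4\pi E\le4\pi E_g-c_\gamma L(1-\Pi)+C\epsilon\log L.$$

*Step 4: conclusion.* Comparison with (15) gives $\Pi\ge1-\epsilon'$, where $\epsilon'=C\epsilon L^{-1}\log L$. Since $\sqrt{rr'}\le(r+r')/2$ and $M\le1$, some disc $\mathcal D'$ of radius $\epsilon/4$ satisfies $\int_{\mathcal D'}r\xi\,dA\ge1-2\epsilon'$. Then $I\ge(1-2\epsilon')^2$, and

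$$\int_{\mathcal D'^c}(1+r^2)\xi\,dA\le M+I-2\int_{\mathcal D'}r\xi\,dA\le5\epsilon'.$$

The bounds on $M$ and $I$ force $\sup_{\mathcal D'}r\ge1-2\epsilon'$ and $\inf_{\mathcal D'}r\le1+C\epsilon'$. For small $t_\gamma$, the disc $\mathcal D'$ thus lies in a disc of radius $\epsilon$ centered on $r=1$, and $5\epsilon'\le\epsilon/2$. $\square$

**Proof of Proposition 3.1.** Put $R=D^2/\kappa$ and $\Theta=R/\kappa$. We change variables by

$$\tilde x=\sqrt\Theta\,x,\quad \tilde t=t_0+\Theta t,\quad \xi=R\Theta^{3/2}\tilde\xi,\quad (U,b)=R\sqrt\Theta\,(\tilde U,\tilde b),\quad v=\sqrt\Theta\,\tilde v,$$

and drop the tildes. The drift in (8) becomes $RU+v$, with $|v|\le\Theta^{-1/2}$ and $|v_r|\le r/\Theta$. The length $D$ becomes $R$, and the impulse is divided by $\kappa$. In the fast time $s=R(t-t_0)$, the integral in (b) becomes $\kappa\int|U|^2_{L^2(\Gamma)}ds$.

We first choose $\sigma\in(0,\frac1{100})$ small, then $t_0$ small, and finally $R$ large. Constants without a subscript are absolute, and $o(1)$ refers to $R\to\infty$. Put

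$$d=t_0^{5\sigma},\quad V=t_0^{-2\sigma},\quad W=t_0^{-\sigma},\quad \epsilon_0=t_0^{1/2-\sigma},\quad s_0=C_0d/V,\quad s_1=t_0^{-1/10}.$$

The absolute constant $C_0$ is fixed in Step 3. The initial value is (9), and $t_1$ corresponds to $s=s_1$.

To define $b$, fix an integer $n\ge1/\sigma$ and a nonzero radial function $0\le f\in C_c^\infty(B_1)$. Near the origin, the field $\mathbb P(f(\cdot+je_z)e_z)$, $j\ge2$, is a harmonic gradient. Its value on the axis there is a nonzero multiple of $(z+j)^{-3}e_z$. By solving a Vandermonde system we find a combination $B$ of these fields, $j=2,\dots,n+1$, which equals $e_z+O(z^n)$ on the axis. Expansion in zonal harmonics shows that $B=e_z+O(|x|^n)$. Also $|B|\le C_\sigma(1+|x|)^{-3}$. We set

$$b=V\,B(x/W)\,1_{s<s_0}.$$

Thus $|b|+|\nabla b|\le C_\sigma V$ everywhere, and

$$|b-Ve_z|+|\nabla b|\le C_\sigma Vt_0\qquad\text{for }|x|\le3,\ s<s_0. \tag{17}$$

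*Step 1: balance laws.* For $t<t_1$,

$$\dot I=2\int r(Rb_r+v_r)\xi\,dA,\qquad \dot E+Z=\int\xi\,(Rb+v)\cdot\nabla\psi\,dA. \tag{18}$$

For $t>t_1$, let $\psi_+$ and $E_+\le E$ be formed with the nonnegative kernel $G(r,z,r',z')-G(r,z,r',-z')$. Then

$$\dot I\le-\frac R{2\pi}|U|^2_{L^2(\Gamma)}+2\int rv_r\xi\,dA,\qquad \dot E_++Z=\int\xi\,v\cdot\nabla\psi_+\,dA. \tag{19}$$

The first relation follows by integrating $-r\xi U_r=U\cdot\nabla U_z-\frac12\partial_z|U|^2$ over $\{z>0\}$. The diffusive flux through $\Gamma$ has the favorable sign.

In particular $I\le20$ at all times. Lemma 1.1(ii) gives $|\nabla\psi|+|\nabla\psi_+|\le Crt_0^{-1/2}$. Hence all terms containing $v$ in (18) and (19) are $o(1)$, uniformly in time.

Let $\chi(z)$ be smooth, bounded and nondecreasing. If $t>t_1$, assume that it vanishes near $z=0$. For $X=\int\chi r^2\xi\,dA$ we have

$$\dot X=R\,\mathcal K+\int\big(\chi'r^2Y_z+2\chi rY_r+\chi''r^2\big)\xi\,dA, \tag{20}$$

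where $Y=R(U-K\xi)+v$ and

$$\mathcal K=\iint\big[\chi'(z)\,rG_r-(\chi(z)-\chi(z'))\,G_z\big]\xi\xi'\,dA\,dA'.$$

Symmetrizing the first term and using (3), we obtain

$$\tfrac12\iint\chi'(z)\,G\,\xi\xi'\,dA\,dA'-C|\chi''|_\infty\le\mathcal K\le C|\chi'|_\infty E+C|\chi''|_\infty. \tag{21}$$

Since $-(\chi(z)-\chi(z'))G_z\ge0$, we also have

$$\mathcal K\ge-C|\chi'|_\infty|K\xi|_\infty. \tag{22}$$

Finally, suppose that $0\le f\le1/t_0$ and $\int(1+r^2)f\,dA\le\mu$, where $\mu\ge t_0$. Using (2) and splitting the integral at $\rho=t_0$, we get

$$\int G\,f'\,dA'\le CL_0\,\mu\,(1+r^2). \tag{23}$$

*Step 2: concentration during the launch.* We show that (11) holds on $[t_0,t_1]$ with $\gamma=\frac12-\sigma$. As long as it does, (12) holds with $\epsilon\le2\epsilon_0$.

Fix a smooth nondecreasing $\chi_0$ which vanishes on $(-\infty,-3]$, has slope $1$ on $[-2,2]$, and is constant on $[3,\infty)$. For every translate $\chi$ of $\chi_0$, Lemma 3.2 gives

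$$|X-\chi(a)|\le C\epsilon. \tag{24}$$

By (20), (21) and (23) we have $|dX/ds|\le C_\sigma V$. Hence $|a|\le C_\sigma d\le1$ for $s\le s_0$, and (17) applies on $\mathcal D$.

The term with $b$ in the energy balance is

$$\int\xi\,b\cdot\nabla\psi\,dA=\tfrac12\iint\big(b(x)\cdot\nabla_xG+b(x')\cdot\nabla_{x'}G\big)\xi\xi'\,dA\,dA'.$$

Along the flow of $b$, the rates of change of $\log r$, $\log r'$ and $\log\rho$ are bounded by the Lipschitz constant of $b$. By (2), the bracket is therefore at most $C_\sigma VG$ in modulus. On $\mathcal D\times\mathcal D$ it is at most $C_\sigma Vt_0G$.

By (12) and (23), the total change of $E+\int Z$ is thus at most $C_\sigma d\,\epsilon_0L_0+o(1)$. The same bound holds for the change of $I$. Together with (10), this gives (11) with half of the permitted errors. By continuity, (11) holds up to $t_1$.

*Step 3: motion during the launch.* Put $\Upsilon=L_0+V1_{s<s_0}$. Fix $s'$ and take $\chi=\chi_0(\cdot-a(s'))$. Whenever $|X-\chi_0(0)|\le1$, (24) shows that $\chi'=1$ on $\mathcal D$. Since $G\ge cL$ on $\mathcal D\times\mathcal D$, (17), (20) and (21) then give $dX/ds\ge2c_1\Upsilon$ with an absolute $c_1>0$.

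So $X-\chi_0(0)$ increases until it reaches $1$, and it cannot return below $1$. It follows that

$$a(s'')-a(s')\ge\min\Big(1,\,2c_1\int_{s'}^{s''}\Upsilon\,ds\Big)-C\epsilon_0.$$

Subdividing into intervals on which $2c_1\int\Upsilon\,ds=1$, we conclude that

$$a(s'')-a(s')\ge c_1\int_{s'}^{s''}\Upsilon\,ds-C\epsilon_0\qquad(0\le s'\le s''\le s_1). \tag{25}$$

With $C_0=3/c_1$ this yields

$$a(s)\ge d+c_1L_0(s-s_0)\qquad(s_0\le s\le s_1). \tag{26}$$

*Step 4: cost of the launch.* We estimate $\int_0^{s_1}|U|^2_{L^2(\Gamma)}ds$ term by term. The field $b$ contributes at most $C_\sigma V^2W^2s_0\le C_\sigma t_0^\sigma$.

The trace inequality gives $|Kf|^2_{L^2(\Gamma)}\le C(E[f]Z[f])^{1/2}$. By (12) and (23), the part $\xi1_{\mathcal D^c}$ therefore contributes at most

$$Cs_1(L_0\epsilon_0^3/t_0)^{1/2}\le t_0^{1/10}.$$

For the core, the trace inequality and (4) give, respectively,

$$|K(\xi1_{\mathcal D})|^2_{L^2(\Gamma)}\le\begin{cases}C(L_0/t_0)^{1/2}&\text{always},\\ C|a|^{-1}(1+|a|)^{-3}&\text{if }|a|\ge4\epsilon_0.\end{cases}$$

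In all cases this is at most $CL_0^{1/2}t_0^{-\sigma}/(|a|+\epsilon_0)$. By (25), the set $\{s\le s_0:|a(s)|\le\lambda\}$ has diameter at most $C(\lambda+\epsilon_0)/V$. So on $[0,s_0]$ the core contributes at most $CL_0^{3/2}t_0^\sigma$. On $[s_0,s_1]$ it contributes at most $C(1+\log(1/d))/L_0$, by (26). Since $\log(1/d)=5\sigma L_0$, for small $t_0$ we arrive at

$$\int_0^{s_1}|U|^2_{L^2(\Gamma)}\,ds\le C\sigma. \tag{27}$$

*Step 5: the flight.* At time $t_1$ we have $a\ge s_1$ by (26). The interaction energy of the core with its mirror image is then $O(s_1^{-3})$, by Lemma 1.1(i). With (23),

$$E_+[\xi1_{z>0}]\ge E_+[\xi1_{\mathcal D}]\ge E[\xi]-CL_0\epsilon_0-Ct_0^{3/10}.$$

By (19), condition (11) now holds with $\gamma=\frac14$ up to an absolute time $t_*\le t_{1/4}$.

We repeat the argument of Step 3. As long as $a(s')\ge4$, the function $\chi$ is supported in $\{z\ge1\}$, where the mirror field $U-K\xi$ is bounded by an absolute constant. Thus $dX/ds\ge cL-C\ge1$ whenever $|X-\chi_0(0)|\le1$, provided $t_*$ is small. Consequently $a$ gains at least $\frac12$ on each unit interval of $s$, and

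$$a\ge s/2\qquad(t_1\le t\le t_*).$$

*Step 6: the impulse does not return.* Let $t'\in\{2t_0,t_*\}$ and $\chi(z)=1-\vartheta(10z/(Rt'))$. Then $\chi=1$ on $\mathcal D(t')$. On the support of $\chi$ the mirror field is at most $C_{t_0}R^{-3}$. Lemmas 1.1(ii) and 1.2 give

$$|K\xi|_\infty\le C\min\big((t-t_0)^{-3/4},(t-t_0)^{-5/4}\big). \tag{28}$$

For $t\ge t'$, (20)–(22) therefore imply

$$\dot X\ge2\int\chi rv_r\xi\,dA-\varrho,\qquad \varrho=C_{t_0}\big(\min(R^{-1},t^{-5/4})+R^{-2}+R^{-1}\Theta^{-1/2}\big).$$

The integral of $\varrho$ over $[t',t_0+\Theta]$ is $o(1)$.

For $t'=t_*$ we have $X(t_*)\ge\frac12$ and $\dot X\ge-2X/\Theta-\varrho$. This proves (e).

For $t'=2t_0$ we subtract from (19) and find

$$\frac d{dt}(I-X)+\frac R{2\pi}|U|^2_{L^2(\Gamma)}\le\frac2\Theta(I-X)+\varrho,\qquad (I-X)(2t_0)\le2t_0^{1/4}.$$

On $[t_1,2t_0]$ we use (19) directly, together with $I(2t_0)\ge1-2t_0^{1/4}$. Altogether

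$$R\int_{t_1}^{t_0+\Theta}|U|^2_{L^2(\Gamma)}\,dt+\sup_{t\ge2t_0}\int_{z\le Rt_0/5}r^2\xi\,dA\le Ct_0^{1/4}. \tag{29}$$

For small $\sigma$ and $t_0$, (27) and (29) prove (b).

*Step 7: the remaining assertions.* Assertion (a) follows from Lemmas 1.1(iii) and 1.2. The field $b$ obeys the same bound for large $R$, since its $L^q$ norms are independent of $R$ and it vanishes for $t-t_0>s_0/R$.

By (28), $\Lambda(t)=\int_{t_0}^t|RU+v|_\infty\le CR$. The function

$$t_0^{-1}\exp\Big(\frac{3+\Lambda(t)-|x|}{\sqrt\Theta}+\frac{t-t_0}\Theta\Big)$$

is a supersolution which dominates $\xi_0$.

We now return to the original variables. The barrier gives $\xi\le D^6e^{CD-|x|}$. Hence $\xi\le e^{-|x|/4}$ for $|x|\ge C_*D/2$, with an absolute $C_*$. For $|x|\ge C_*D$ we have $|b|\le C_{\sigma,t_0,\kappa}D^{-3}$. Lemma 1.1(i) and (ii) then give (c).

For (d), use (a) to choose $t''>0$, depending only on $\eta$, such that $[0,t'']$ contributes at most $\eta/2$. For $t\ge t''$, consider the part of $\xi$ in $\{z\ge2\sqrt D,\ |x|\le C_*D/2\}$. By Lemma 1.1(i), its velocity tends to zero in $L^q(O)$ as $D\to\infty$. The rest has impulse at most $Ct_0^{1/4}$ by (29) and the barrier, and it is bounded by $C(t'')^{-5/2}$. By Lemma 1.1(iii), its velocity is as small as we wish if $t_0$ is small. $\square$

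## 4 A Succession of Rings

We first insert one ring into a small ambient solution.

**Lemma 4.1.** There is an absolute $\kappa_0>0$ such that the following holds. Let $0<\kappa\le\kappa'\le\kappa_0$ and $\eta\in(0,1)$, and let $D$ be sufficiently large depending on $\kappa$ and $\eta$. Let $\Omega'\subset\{z>0\}$ be a bounded convex domain which contains $B_{2C_*D}\cap\{z>0\}$ and satisfies $|\partial\Omega'|\le\eta D^4$. Let $\bar v$ be a compactly supported symmetric field on $[0,1]\times\mathbb R^3$ which solves the Navier–Stokes equations in $\Omega'$ and satisfies

$$|\bar v|_{W^{5,6}}+|\bar v_t|_{W^{3,6}}\le\kappa'.$$

Then there are $\xi$ and $U$ with the properties in Proposition 3.1, and a symmetric field $w$ with $w(0)=0$, such that $y=\bar v+U+w$ is a distributional solution in $(0,1)\times\Omega'$. Moreover

$$|w(t)|_2+|w(t)|_6\le C\kappa\kappa',\qquad \int_0^1|U+w|^2_{L^2(\partial\Omega')}\,dt\le C\eta. \tag{30}$$

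If $m$ is associated with $\xi(1)$ as in Lemma 1.1, then

$$\Big|\int(U+w)(1)\cdot\Phi\,dx-\int m\,\Phi_z\,dx\Big|\le C\kappa\kappa'|\Phi|_\infty \tag{31}$$

for every bounded solenoidal field $\Phi$ on $\mathbb R^3$ which vanishes outside $\Omega'$.

*Proof.* Write $\bar\omega=\operatorname{curl}\bar v=r\bar\xi e_\theta$. We couple (8), where $v=\bar v+w$ and $w=K_+\zeta$, with

$$\zeta_t+y\cdot\nabla\zeta-\mathcal L\zeta=-(U+w)\cdot\nabla\bar\xi\ \text{ in }\{z>0\},\qquad \zeta|_\Gamma=0,\quad\zeta(0)=0. \tag{32}$$

Read in $\mathbb R^5$, these are heat equations with drift. A contraction in the norm $\sup e^{|x|}(|\cdot|+\sqrt t\,|\nabla\cdot|)$ gives a local solution. It can be restarted at $t_1$, and it continues as long as the drift is bounded.

The sum $\bar\xi+\xi+\zeta$ solves (1) in $\Omega'$ and has no jump in time there. Since $\Omega'$ is convex, $y$ is a distributional solution.

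*Unweighted estimates.* We work on an interval on which $|v|\le1$ and $|v_r|\le r$. Proposition 3.1 applies there, after extending $v$ by zero in time.

The function $\bar\xi+\zeta$ solves (1) in the half space with the source

$$r^{-1}e_\theta\cdot\operatorname{curl}\big(\bar v_t+(\bar v\cdot\nabla)\bar v-\Delta\bar v\big),$$

which is bounded by $C\kappa'$. The maximum principle gives $|\zeta|\le C\kappa'$, whatever the size of $U$.

Let $\omega=\operatorname{curl}w$. Its component $r\zeta$ satisfies

$$(\partial_t+y\cdot\nabla-\Delta+r^{-2})(r\zeta)=y_r\zeta-r(U+w)\cdot\nabla\bar\xi.$$

The right side is bounded by $C\kappa'(|U+w|+|\omega|)$. Since $y$ is solenoidal,

$$\frac d{dt}|\omega|_q\le C\kappa'\big(|U+w|_q+|\omega|_q\big),\qquad q=\tfrac65,\tfrac52. \tag{33}$$

Equation (32) also reads $\omega_t-\Delta\omega=\operatorname{curl}f$, where

$$f=-(\omega+\bar\omega)\times(U+w)-\omega\times\bar v.$$

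Extend $f_r$ evenly and $f_z$ oddly in $z$. Then

$$w(t)=\int_0^te^{(t-s)\Delta}\mathbb Pf(s)\,ds, \tag{34}$$

and the kernel of $e^{t\Delta}\mathbb P$ is bounded by $C(|x|+\sqrt t)^{-3}$.

Put $\|\cdot\|=|\cdot|_{6/5}+|\cdot|_{5/2}$ and $\mathcal N(t)=\sup_{[0,t]}\|\omega\|+\int_0^t|f|_1$. By (a) and (34),

$$\int_0^t\|U\|\le C\kappa,\qquad \int_0^t\|w\|\le C\mathcal N.$$

Hölder's inequality gives

$$|f|_1\le C(|\omega|_2+|\bar\omega|_6)\|U+w\|+C|\bar v|_6|\omega|_{6/5}. \tag{35}$$

Together with (33), this yields $\mathcal N\le C(\kappa'+\mathcal N)(\kappa+\mathcal N)$. For small $\kappa_0$, continuity gives $\mathcal N\le C\kappa\kappa'$.

Lemma 1.1(iv) now shows that $|v|+|v_r|/r\le C\kappa'\le\frac12$. So the solution and the estimates extend to $[0,1]$. Sobolev's inequality gives the first bound in (30). Estimate (31) follows from (34) and Lemma 1.1(i).

*The trace.* Let $\varphi=(1+\operatorname{dist}(x,\partial\Omega'))^{-1/4}$ for $z>0$, extended evenly, and put $\Xi=\int_0^1|\varphi f|_1\,dt$. Since $\varphi(x)\le\varphi(x')(1+|x-x'|)^{1/4}$, formula (34) gives

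$$\int_0^1\big(\|\varphi w\|+|\varphi\omega|_{6/5}\big)\,dt\le C\Xi.$$

The weighted form of (35) then yields $\Xi\le C\kappa'(\int_0^1\|\varphi U\|\,dt+\Xi)$, with the norm of $\varphi U$ taken over $\{z>0\}$. In this half space, $\varphi\le D^{-1/8}$ outside $O$. Thus (a) and (d) imply $\Xi\le C\eta$.

By convexity, the part of $\partial\Omega'$ in any ball of radius $s$ has area at most $4\pi s^2$. Hence, for $t\le1$,

$$\int_{\partial\Omega'}(|x-x'|+\sqrt t)^{-3}\,dS(x)\le Ct^{-1/2}\varphi(x').$$

By (34) we get $\int_0^1|w|_{L^1(\partial\Omega')}dt\le C\Xi$. Since $|w|\le1$, this bounds the contribution of $w$ to the second estimate in (30). That of $U$ is at most $2\eta$, by (b) and (c). $\square$

**Proof of Theorem 2.1.** It suffices to treat small $\delta$. In particular we assume that $B_{3\delta}\cap\{z>0\}\subset\Omega$. Constants may now depend on $\Omega$ and $T$, but not on $\delta$, $\kappa$ or $n$. We fix a small $\kappa$ and put

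$$\tau=\frac T{2n},\qquad T_k=2k\tau,\qquad D=\frac\delta{C_*\sqrt\tau},\qquad \Omega'=\tau^{-1/2}\Omega.$$

As $n\to\infty$ we have $D\to\infty$ and $|\partial\Omega'|=O(D^2)$. So Lemma 4.1 is applicable with numbers $\eta=\eta_n$ which tend to zero sufficiently slowly.

*Step 1: construction.* Start with $v(0)=0$. On $[T_k,T_{k+1})$ let $v$ be the no-slip solution with initial value $v(T_k)$. On the first half of this interval put $y=v$. On the second half, rescale $v$ by the length $\sqrt\tau$, extend it by Lemma 1.3, and apply Lemma 4.1. After scaling back, this defines $y=v+U+w$. Finally set

$$v(T_{k+1})=v(T_{k+1}-)+h_{k+1},\qquad h_{k+1}=P\big((U+w)(T_{k+1})|_\Omega\big).$$

All jumps of $y$ in time are gradients. Hence $y$ is a distributional solution for as long as the construction can be continued.

*Step 2: a uniform bound.* We claim that

$$\mathcal M(t):=|v(t)|_{3,\infty}+\tau^{1/4}|v(t)|_6\le2C_2\kappa \tag{36}$$

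for a suitable $C_2$. By Lemma 1.3, this bound at $T_k$ permits the next step of the construction, with $\kappa'=C\kappa\le\kappa_0$.

Let $q\in\{2,6\}$. By (a), (30) and (31),

$$|h_k|_q\le C\kappa\,\tau^{1-\frac32(1-\frac1q)},\qquad |(h_k,\Phi)|\le C\kappa\tau|\Phi|_\infty$$

for solenoidal $\Phi$ vanishing on $\partial\Omega$. These constants are independent of $C_2$. Duality and (6) give

$$|e^{-sA}h_k|_q\le C\kappa\tau\,(s+\tau)^{-\frac32(1-\frac1q)}. \tag{37}$$

Also by (6),

$$|e^{-sA}P\operatorname{div}(v\otimes v)|_q\le C\mathcal M^2s^{-\frac32(1-\frac1q)}, \tag{38}$$

and for $q=6$ this quantity is also bounded by $C\mathcal M^2\tau^{-1/2}s^{-3/4}$. We insert these bounds into

$$v(t)=\sum_{0<T_k\le t}e^{-(t-T_k)A}h_k-\int_0^te^{-sA}P\operatorname{div}(v\otimes v)(t-s)\,ds. \tag{39}$$

Call $t-T_k$, respectively $s$, the age of a term, and put $\kappa_1=\kappa+\sup_{[0,t)}\mathcal M^2$. For $\lambda\ge\tau$ we obtain the following.

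- The terms of age at most $\lambda$ have total $L^2$ norm at most $C\kappa_1\lambda^{1/4}$.
- The terms of age greater than $\lambda$ have total $L^6$ norm at most $C\kappa_1\lambda^{-1/4}$.
- The terms of age at most $\tau$ have total $L^6$ norm at most $C\kappa_1\tau^{-1/4}$.

Thus $|v|_6\le C\kappa_1\tau^{-1/4}$. For $\lambda<\tau$, the splitting $v=0+v$ obeys the first two bounds. Since $(L^2,L^6)_{1/2,\infty}=L^{3,\infty}$, we get $\mathcal M(t)\le C_2\kappa_1$. For small $\kappa$, (36) follows by induction over the times $T_k$ and continuity between them.

*Step 3: convergence.* Write $v_n$ and $y_n$ for the fields just constructed. The squared $L^2$ norm on the lateral boundary scales like the square of a length. So (30) gives

$$|y_n|^2_{L^2(\Sigma)}\le Cn\tau\eta_n\to0.$$

By (a), (c) and (30), the difference $y_n-v_n$ is $O(\tau^{1/4})$ both in $L^1(0,T;L^2(\Omega))$ and in $L^2(Q_\delta)$.

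By (37)–(39), the sequence $A^{1/8}v_n$ is bounded in $L^2(Q)$. For every Stokes eigenfunction $\Phi$, the functions $t\mapsto(v_n(t),\Phi)$ have uniformly bounded variation. Hence a subsequence of $v_n$ converges in $L^2(Q)$. Its limit $y^*$ satisfies $Py^*=y^*$ and $|y^*(t)|_{3,\infty}\le C\kappa$.

Each $y_n$ lies in $L^\infty(L^6)\cap L^2(H^1)$ and vanishes for $t<\tau$. By Lemma 1.4 we may replace it by a smooth solution. This proves (i) and (ii).

*Step 4: the limit is nontrivial.* Let $\chi\ge0$ be smooth and positive on $[c_*/C_*,1]$. We use two fixed choices: $\chi(s)=s^2$, and one function which vanishes near $0$. Let $\Phi$ be the symmetric field in $\Omega$ with stream function

$$\tfrac12r^2\,\chi(z/\delta)\,\vartheta(|x|/\delta).$$

It vanishes on $\partial\Omega$ and outside $B_{2\delta}$. It satisfies $|\Phi|+\delta|\nabla\Phi|\le C$, and $\Phi_z=\chi(z/\delta)$ in $B_\delta$. Since $m\ge0$, (c), (e) and (31) give

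$$(h_k,\Phi)\ge\tau\big(c\kappa-C\kappa^2-o(1)\big)\ge2c_2\kappa\tau$$

for small $\kappa$ and large $n$, with $c_2>0$.

Fix $0\le\beta\in C_c^\infty(0,T)$ with $\int\beta=1$, and put $\phi=\beta\Phi$. The equation for $v_n$ gives

$$\ell_\phi(v_n)-q_\phi(v_n)=\sum_k\beta(T_k)(h_k,\Phi).$$

Therefore $\ell_\phi(y^*)-q_\phi(y^*)\ge c_2\kappa$. The weak $L^3$ bound implies

$$\int_{\Omega\cap B_{2\delta}}|y^*|^2dx\le C\kappa^2\delta,\qquad \int_{\Omega\cap B_{2\delta}}|y^*|\,dx\le C\kappa\delta^2.$$

Hence $|q_\phi(y^*)|\le C\kappa^2$, and for small $\kappa$

$$\ell_\phi(y^*)\ge\tfrac12c_2\kappa>|q_\phi(y^*)|. \tag{40}$$

With the choice of $\chi$ which vanishes near $0$, this is (iv).

Now take $\chi(s)=s^2$, and suppose that $y^*=0$ on $Q_\delta$. In $B_\delta$ we have $\Delta\Phi=2\delta^{-2}e_z$. Since $Py^*=y^*$, we also have $\int_\Omega y^*_z\,dx=0$. Thus

$$\ell_\phi(y^*)=-\int_Q\beta'\,y^*\cdot\Phi\le C\kappa\delta^2.$$

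For small $\delta$ this contradicts (40), and (iii) follows. $\square$

## 5 Second Order Conditions

In [HK, Theorems 4.1 and 4.3], coercivity of the reduced Hessian in the control norm is the basis for local uniqueness and for the convergence of Newton's method. There the control operator maps continuously into the trace space. We show that for the $L^2(\Sigma)$ norm in three dimensions, coercivity at a stationary point does not certify a local minimum.

Let $\mathcal U$ be the space of smooth boundary data with zero flux which vanish near $t=0$. Write $\hat J(u)=J(y(u),u)$ whenever $(NS)$ has a smooth solution $y(u)$. For each $u\in\mathcal U$, the solution $y(su)$ exists for small $|s|$ and depends smoothly on $s$. Derivatives of $\hat J$ at $0$ are taken along these lines.

**Theorem 5.1.** Assume (H) and let $T,\alpha>0$. There is a continuous convex quadratic functional $J_1\ge0$ on $L^2(Q)$ such that

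$$\hat J'(0)u=0,\qquad \hat J''(0)(u,u)\ge\frac\alpha2|u|^2_{L^2(\Sigma)}\qquad\text{for all }u\in\mathcal U.$$

Nevertheless, there are controls $u_n\in\mathcal U$ with $u_n\to0$ in $L^2(\Sigma)$ and $\hat J(u_n)\to0<\hat J(0)$.

*Proof.* Take $y^*$, $u_n$ and $\phi$ from Theorem 2.1, and put

$$J_1(y)=\frac\epsilon2\big(\ell_\phi(y)-\ell_\phi(y^*)\big)^2,\qquad\epsilon>0.$$

Then $\hat J(u_n)\to0$ by (i) and (ii), and $\hat J(0)>0$ by (iv).

Let $Su$ be the Stokes solution with boundary value $u$ and zero initial value. Since $y(su)=sSu+O(s^2)$,

$$\ell_\phi(y(su))=q_\phi(y(su))=s^2q_\phi(Su)+O(s^3).$$

Hence $\hat J'(0)u=0$ and

$$\hat J''(0)(u,u)=\alpha|u|^2_{L^2(\Sigma)}-2\epsilon\,\ell_\phi(y^*)\,q_\phi(Su).$$

The Stokes estimate $|Su|_{L^2(Q)}\le C|u|_{L^2(\Sigma)}$, see [R], gives the assertion for small $\epsilon$. $\square$
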